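# One Small Model Class for All Tasks: Sharp Thresholds for Value-Aware Model Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large a model class must be if it is chosen before the task and then fitted with the value-aware loss. Suppose that there are $N$ states and that value functions are linear in $p$ features, which are unknown to the designer of the class. We show that a fixed exponential family with $2p$ weights per state-action pair has no approximation error and no spurious local minimum, for every choice of features and every environment. This follows from an open mapping theorem for polynomial exponential families. The size is optimal: every smooth full-support family with fewer than $\min\{2p,N-1\}$ weights has a local minimum of positive loss on some task. For exponential families, also excluding spurious valleys takes exactly $\min\{2p+2,N-1\}$ weights. In contrast, maximum likelihood needs all $N-1$ weights even when $p=1$.

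## 1 INTRODUCTION

A model-based reinforcement learning (RL) agent uses its model to compute expectations of value functions. Value-Aware Model Learning (VAML), introduced by Farahmand, Barreto, and Nikovski [2017], fits these expectations and nothing else. In their formulation, value functions are linear in features $\phi$, and the model is an exponential family with its own features $\psi$.

Their guarantee has two qualifications, and both concern the relation between $\phi$ and $\psi$. First, it contains an approximation error, which depends on how well the model class suits the value features. Second, it is a statement about a global minimizer of a nonconvex objective. The gradient of this objective is a residual multiplied by the cross-covariance of $\phi$ and $\psi$, so it can vanish at a poor model.

Choosing $\psi=\phi$ removes both difficulties, but ties the model class to one task. Consider the two robots discussed in that paper, one navigating a building and the other decorating it. They share an environment and need different value features. We would like to give them the same small model class, and let the loss decide what each of them learns. Is there a small class that works for *every* choice of $p$ value features, and can it be free of bad local minima for all of them at once?

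The answer to both questions is yes. We may label the states with arbitrary distinct real numbers and let the log-probability of the next state be a polynomial of degree $2p$ in its label. The table gives the smallest number of weights per state-action pair for each requirement, when there are $N\ge 2p+3$ states.

| Requirement on an exponential family | Weights |
|---|---|
| No approximation error, $\phi$ known in advance (classical) | $p$ |
| No approximation error, for every $\phi$ | $2p$ |
| No local minimum of positive loss, for every $\phi$ | $2p$ |
| No spurious valley, for every $\phi$ | $2p+2$ |
| Maximum likelihood has zero value-aware loss, for every $\phi$ | $N-1$ |

The third row is our main result. Its upper bound needs no genericity or realizability assumption, and its lower bound holds for all smooth full-support parameterizations, including smooth neural networks with a softmax output.

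We state the upper bound in Section 2 and analyze the landscape in Section 3. Section 4 treats the approximation error and the lower bounds, and Section 5 treats valleys. Related work is discussed in Section 6.

## 2 A TASK-INDEPENDENT MODEL CLASS

Let $\mathcal X$ be a set of $N$ states, let $\mathcal A$ be a finite set of actions, and let $\mathcal Z=\mathcal X\times\mathcal A$. We denote the distributions on $\mathcal X$ by $\Delta$, and those with full support by $\Delta^\circ$. For $\phi:\mathcal X\to\mathbb R^p$, we write $P\phi=\sum_xP(x)\phi(x)$.

The value function space is $\mathcal F=\{\phi^\top\theta:\theta\in\Theta\}$ for a nonempty bounded set $\Theta$. Given the true kernel $\mathcal P^*$ and a distribution $\nu$ on $\mathcal Z$, the VAML loss of a kernel $\mathcal P$ is
$$
c_{2,\nu}^2(\mathcal P,\mathcal P^*)=\sum_{z\in\mathcal Z}\nu(z)\sup_{\theta\in\Theta}\big|\theta^\top(\mathcal P_z\phi-\mathcal P^*_z\phi)\big|^2. \tag{1}
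$$

An exponential family with features $\psi:\mathcal X\to\mathbb R^k$ and base distribution $\lambda\in\Delta^\circ$ consists of the distributions
$$P_w(x)\propto\lambda(x)\exp(\psi(x)^\top w),\qquad w\in\mathbb R^k.$$
We denote this set by $\mathcal E$ and its closure by $\bar{\mathcal E}$. As in Section 5.2 of Farahmand et al. [2017], each state-action pair has its own weights. So the model with weights $W=(w_z)_{z\in\mathcal Z}$ is $\mathcal P_W(\cdot|z)=P_{w_z}$. When $\Theta$ is the Euclidean unit ball, (1) is a weighted sum of terms of the form
$$
L(w)=\|P_w\phi-P^*\phi\|_2^2. \tag{2}
$$

Fix any injective labeling $\tau:\mathcal X\to[0,1]$ and any $k<N$. The *polynomial family of degree $k$* has the features $\psi=(\tau,\tau^2,\dots,\tau^k)$, that is,
$$
P_w(x)\propto\lambda(x)\exp f_w(\tau(x)),\qquad f_w(t)=w_1t+\dots+w_kt^k. \tag{3}
$$
We identify the vector $w$ with the polynomial $f_w$. For $k=N-1$, this family is all of $\Delta^\circ$, and is equivalent to a lookup table.

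The loss sees the model only through the map
$$m(w)=P_w\phi,$$
whose Jacobian is the cross-covariance $\mathbf{Cov}_{P_w}(\phi,\psi)$. Let $\mathcal C$ be the convex hull of $\phi(\mathcal X)$, and let $\mathcal C^\circ$ be its relative interior.

**Theorem 1.** *Consider the polynomial family (3) with $k\ge2p$. For every $\phi:\mathcal X\to\mathbb R^p$, the following statements hold.*

*Part 1) $m(\mathbb R^k)=\mathcal C^\circ$.*

*Part 2) Every $w_0\in\mathbb R^k$ is a limit of points $w$ at which $m(w)=m(w_0)$ and $\mathbf{Cov}_{P_w}(\phi,\psi)$ has rank $\dim\mathcal C$. Consequently, $m:\mathbb R^k\to\mathcal C^\circ$ is an open map.*

The cross-covariance does degenerate. Whenever $k<N-1$, every $w_0$ admits a nonconstant $\phi$ for which it is zero at $w_0$. Part 2 says that an arbitrarily small change of the weights removes the degeneracy while leaving every value prediction unchanged.

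**Corollary 2.** *Under the conditions of Theorem 1, let $\mathcal L:\mathcal C^{\mathcal Z}\to\mathbb R$ be convex and continuous, and let $\mathcal L^*$ be the minimum of $\mathcal L(\mathcal P\phi)$ over all transition kernels $\mathcal P$. Then the infimum of $W\mapsto\mathcal L(\mathcal P_W\phi)$ is $\mathcal L^*$, and every local minimizer has the value $\mathcal L^*$.*

*Proof.* The map $W\mapsto(m(w_z))_{z}$ is a product of open maps, so it is open. Its image $(\mathcal C^\circ)^{\mathcal Z}$ is dense in $\mathcal C^{\mathcal Z}$, which gives the first claim. By openness, it sends a local minimizer to a local minimizer of $\mathcal L$, which is global by convexity. □

For the loss (1), we have $\mathcal L^*=0$. So the approximation error of the class is zero, and every local minimizer has zero loss. The corollary also covers the other objectives of Farahmand et al. [2017]: their empirical loss (9), the box-shaped value spaces of their Section 4.1, and the loss with the outside supremum of their Appendix A. The last two are not differentiable, but the proof does not need differentiability.

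Sharing weights among state-action pairs cannot save more than a factor of two. If $\dim\mathcal C=p$, Sard's theorem shows that a smooth class reproducing $\mathcal P^*\phi$ for all full-support kernels has at least $p|\mathcal Z|$ parameters, even when it is designed for this $\phi$.

In the proofs of the upper bounds, we assume that $\dim\mathcal C=p\ge1$. Otherwise we pass to affine coordinates on $\mathcal C$, which only decreases $p$. The case of constant $\phi$ is trivial.

## 3 LANDSCAPE ANALYSIS OF VAML

The case $p=1$ shows where the number $2p$ comes from. For any $V:\mathcal X\to\mathbb R$, the function
$$u(w)=\sum_x\lambda(x)V(x)e^{w_1\tau(x)+w_2\tau(x)^2}$$
solves the heat equation $\partial_{w_1}^2u=\partial_{w_2}u$, so it obeys a maximum principle. More generally, the second derivative of $e^{f_w}$ in the direction of a polynomial $g$ equals its first derivative in the direction $g^2$. When $k\ge2p$, this identity is available for a $p$-dimensional space of directions.

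The main difficulty is that the map $m$ can be degenerate to high order, and along whole submanifolds. We handle this by reducing all degeneracies to an explicit list of polynomial maps.

Write $[t^j]F$ for the $j$th Taylor coefficient of $F$ at zero, and let $h_j(w)=[t^j]e^{f_w(t)}$. For a set $S$ of $p$ positive integers, define
$$H_S:\mathbb R^k\to\mathbb R^S,\qquad H_S(w)=(h_j(w))_{j\in S}.$$
Under the dilation $\rho\cdot w=(\rho w_1,\rho^2w_2,\dots,\rho^kw_k)$, we have
$$h_j(\rho\cdot w)=\rho^jh_j(w). \tag{4}$$
We call a zero of a smooth map *regular* if the Jacobian there is surjective.

By a *functional*, we mean a map $a(F)=\sum_{n\ge0}a_n[t^n]F$ on entire functions, where $(a_n)$ is a real sequence of at most exponential growth. If $a$ is a functional, so is $F\mapsto a(e^{f_w}F)$. The *order* of $a\neq0$ is the least $n$ with $a_n\ne0$. By Gaussian elimination, the nonzero elements of a $d$-dimensional space of functionals have exactly $d$ distinct orders.

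*Proof of Theorem 1, Part 2.* Define
$$a^{(i)}(F)=\sum_xP_{w_0}(x)\big(\phi_i(x)-m_i(w_0)\big)F(\tau(x)),\qquad i=1,\dots,p.$$
These functionals are linearly independent, because $\tau$ is injective and $\dim\mathcal C=p$. They vanish on constants, so the set $S$ of orders of their span consists of positive integers. Moreover,
$$M(v):=\big(a^{(i)}(e^{f_v})\big)_{i=1}^p=\big(P_{w_0}e^{f_v(\tau)}\big)\,\big(m(w_0+v)-m(w_0)\big).$$

Proposition 4 below shows that $H_S$ has a regular zero. Proposition 3 then gives regular zeros $v$ of $M$ arbitrarily close to the origin. Since the scalar factor above is positive, the points $w=w_0+v$ have the required properties.

Finally, any open neighbourhood of $w_0$ contains such a point. As $m$ is a submersion there, the image of the neighbourhood contains a neighbourhood of $m(w_0)$. □

This argument also applies to continuous state spaces. Let $\mathcal X$ be a standard Borel space, let $\tau$ be a Borel injection into $[0,1]$, and let $\lambda$ be any probability measure. Suppose that $\phi$ is bounded and that $1,\phi_1,\dots,\phi_p$ are linearly independent in $L_1(\lambda)$. The functionals $a^{(i)}$ are still independent, since a finite signed measure on $[0,1]$ is determined by its moments. So $m:\mathbb R^k\to\mathbb R^p$ is open.

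**Proposition 3.** *Let $a^{(1)},\dots,a^{(p)}$ be a basis of a space of functionals whose set of orders $S$ consists of positive integers. If $H_S$ has a regular zero, then $M(w)=(a^{(i)}(e^{f_w}))_{i=1}^p$ has regular zeros arbitrarily close to the origin.*

*Proof.* Regular zeros do not depend on the basis. So we may use a basis $(a^{(j)})_{j\in S}$ in which $a^{(j)}$ has order $j$ and $a^{(j)}_j=1$. Define
$$\tilde M_j(\rho,w)=\sum_{n\ge j}a^{(j)}_n\rho^{\,n-j}h_n(w),\qquad j\in S.$$
By Cauchy's estimates, the series converges locally uniformly for complex $(\rho,w)$, so $\tilde M$ is smooth. We have $\tilde M(0,\cdot)=H_S$. By (4), $\tilde M_j(\rho,w)=\rho^{-j}M_j(\rho\cdot w)$ for $\rho\ne0$.

Let $v$ be a regular zero of $H_S$. The implicit function theorem gives regular zeros $v(\rho)$ of $\tilde M(\rho,\cdot)$ with $v(\rho)\to v$ as $\rho\to0$. For $\rho\ne0$, the points $\rho\cdot v(\rho)$ are regular zeros of $M$, and they tend to the origin. □

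**Proposition 4.** *If $k\ge2p$, then $H_S$ has a regular zero for every set $S$ of $p$ positive integers.*

To prove this, we need a zero that is less degenerate than the origin. Not every nonzero zero has this property, because $S$ may be stable under some shifts. We therefore define
$$\Gamma=\{e\in\{1,\dots,k\}:\ j-e\in S\text{ for all }j\in S\text{ with }j\ge e\},$$
$$\mathcal G=\{w\in\mathbb R^k:\ w_e=0\text{ for all }e\in\Gamma\}.$$

*Proof of Proposition 4.* We use induction on the sum of the elements of $S$. We have $\partial h_j/\partial w_i(0)=\mathbb I\{i=j\}$. So if $\max S\le k$, the origin is a regular zero.

If $\max S>k$, Proposition 5 below provides a nonzero $v\in\mathcal G$ with $H_S(v)=0$. Consider the functionals
$$b^{(j)}(F)=[t^j](e^{f_v}F),\qquad j\in S.$$
Their coefficients are $b^{(j)}_n=h_{j-n}(v)$ for $n\le j$, and zero for $n>j$. Since $b^{(j)}_j=1$ and $b^{(j)}_0=0$, they span a $p$-dimensional space $U$ with positive orders $s'_1<\dots<s'_p$. Denote this set of orders by $S'$, and list $S$ as $s_1<\dots<s_p$.

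The span of $b^{(s_1)},\dots,b^{(s_i)}$ has $i$ distinct orders, all at most $s_i$. Hence $s'_i\le s_i$ for every $i$.

Suppose that $S'=S$. Then this span contains an element of order $s_i$, which must be a multiple of $[t^{s_i}]$. So $U$ is the span of $\{[t^j]:j\in S\}$. Now let $e$ be the least index with $v_e\neq0$. As $e\notin\Gamma$, there is a $j\in S$ with $j\ge e$ and $j-e\notin S$. But $b^{(j)}_{j-e}=h_e(v)=v_e\ne0$, which is a contradiction.

Thus $S'$ has a smaller sum than $S$, and $H_{S'}$ has a regular zero by induction. Proposition 3, applied to $U$, gives a regular zero of $w\mapsto H_S(v+w)$. □

**Proposition 5.** *If $k\ge2p$ and $J=\max S>k$, then $H_S$ has a nonzero zero in $\mathcal G$.*

*Proof.* Suppose that the origin is the only zero in $\mathcal G$. We maximize a small strictly convex function minus the norm of $H_S$, and show that the second-order condition fails at the maximizer.

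*Notation and constants.* The map $e\mapsto J-e$ embeds $\Gamma$ in $S\setminus\{J\}$. Therefore $|\Gamma|\le p-1$ and $\dim\mathcal G\ge p+1$. Let $E=\Gamma\cap\{1,\dots,p\}$.

For $e\in\Gamma$, define the shift $T_e$ on $\mathbb R^S$ by $(T_ey)_j=y_{j-e}$ if $j\ge e$, and $(T_ey)_j=0$ otherwise. At a given $w$, define for any polynomial $g$
$$D_g=\big([t^j](g\,e^{f_w})\big)_{j\in S}.$$
Then $H_S(w)=D_1$. The first and second derivatives of $H_S$ in a direction $g\in\mathbb R^k$ are $D_g$ and $D_{g^2}$. Furthermore,
$$D_{t^eg}=T_eD_g\qquad(e\in\Gamma). \tag{5}$$

Choose $\kappa>0$ such that $\frac12-\kappa>2^{-1-1/J}$, and set $\delta=\sqrt{\kappa/128}$. Lemma 8 in Appendix A provides a diagonal inner product $\langle\cdot,\cdot\rangle$ on $\mathbb R^S$, with norm $|\cdot|$, and a constant $C_1\ge1$ with the following property. Let $\xi$ be a unit vector whose coordinates with indices $j\le k$ are sufficiently small. Then
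$$Y=\operatorname{span}\{T_e^*\xi:e\in E\}$$
has dimension $|E|$, and the orthogonal projection $\Pi$ onto $Y$ satisfies
$$|\Pi\xi|\le\delta,\qquad|\Pi y|\le C_1\max_{e\in E}|\langle\xi,T_ey\rangle|\quad\text{for all }y\in\mathbb R^S. \tag{6}$$
Here $T_e^*$ is the adjoint, and an empty maximum is zero.

Set $\eta=\delta/C_1$, and give polynomials the norm $\|g\|^2=\sum_i\eta^{2i}g_i^2$. Note that $\|t^eg\|\le\eta\|g\|$ for $e\ge1$. All these choices stay fixed while $\varepsilon\to0$ below.

*Choice of a point.* Let $R(w)=|H_S(w)|$. By assumption, $R$ has a positive minimum $c$ on the unit sphere of $\mathcal G$. Any $w\in\mathcal G$ with $0<\|w\|\le1$ equals $\rho\cdot v$ for some $v$ on that sphere and some $\rho\in[\|w\|,1]$. So (4) gives $R(w)\ge c\|w\|^J$. Define
$$\Psi(\varepsilon)=\max_{w\in\mathcal G,\ \|w\|\le1}\big\{\varepsilon\|w\|^{3/2}-R(w)\big\}.$$

Since $\dim\mathcal G>p$, the Jacobian of $H_S$ at zero vanishes on a line in $\mathcal G$. On this line $R(w)=O(\|w\|^2)$, so $\Psi(\varepsilon)>0$ for all $\varepsilon>0$.

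Let $w=w(\varepsilon)$ be a maximizer and let $r=\|w\|$. Then $r>0$ and
$$cr^J\le R(w)<\varepsilon r^{3/2}.$$
Since $J\ge3$, it follows that $r\le(\varepsilon/c)^{1/(J-3/2)}\to0$ and $\Psi(\varepsilon)\le\varepsilon r^{3/2}=O(\varepsilon^{1+1/J})$.

We claim that along some sequence $\varepsilon\to0$,
$$\kappa\varepsilon r^{3/2}\le R(w)\le\varepsilon r^{3/2}. \tag{7}$$
Otherwise, for all small $\varepsilon$, evaluating the objective of $\Psi(\varepsilon/2)$ at $w(\varepsilon)$ would give
$$\Psi(\varepsilon/2)\ge(\tfrac12-\kappa)\varepsilon r^{3/2}\ge(\tfrac12-\kappa)\Psi(\varepsilon).$$
By the choice of $\kappa$, iterating this inequality contradicts $\Psi(\varepsilon)=O(\varepsilon^{1+1/J})$. From now on, $\varepsilon$ is a sufficiently small member of this sequence. In particular, the maximum is interior, and the objective is smooth near it.

*First-order condition.* Let $\xi=H_S(w)/R(w)$ and $\ell(g)=\langle\xi,D_g\rangle$. For $g\in\mathcal G$, the number $\ell(g)$ is the derivative of $R$ in the direction $g$. Stationarity gives
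$$|\ell(g)|\le\tfrac32\varepsilon r^{1/2}\|g\|.$$
For $e\in\Gamma$, (5) and (7) give $|\ell(t^e)|=|\langle\xi,T_eH_S(w)\rangle|=O(\varepsilon r^{3/2})$. Combining these bounds, we obtain
$$|\ell(g)|\le2\varepsilon r^{1/2}\|g\|\qquad\text{whenever }\deg g\le k\text{ and }g(0)=0. \tag{8}$$

For $i\in S$ with $i\le k$, the vector $D_{t^i}$ tends to the $i$th coordinate vector as $w\to0$. So (8) implies that $\xi_i\to0$, and we may use (6).

*Choice of a direction.* The polynomials in $\mathcal G$ of degree at most $p$ form a space of dimension $p-|E|$. Since $|\Pi\xi|<1$, the subspace $\mathbb R\xi+Y$ has codimension $p-|E|-1$ in $\mathbb R^S$. Hence there is a $g\in\mathcal G$ with $\deg g\le p$ and $\|g\|=1$ such that
$$D_g=\alpha\xi+b,\qquad\alpha\in\mathbb R,\quad b\in Y.$$

For $e\in E$, the polynomial $t^eg$ has degree at most $2p\le k$. So (5), (6), and (8) yield
$$|\Pi D_g|\le C_1\max_{e\in E}|\ell(t^eg)|\le2\delta\varepsilon r^{1/2}.$$
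We also have $b=\Pi D_g-\alpha\Pi\xi$ and $|\alpha|\le|\ell(g)|+|b|$. Therefore $|b|\le4\delta\varepsilon r^{1/2}+\delta|b|$. Since $\delta\le\frac12$,
$$|b|\le8\delta\varepsilon r^{1/2}. \tag{9}$$

*Second-order condition.* The polynomial $g^2$ also has degree at most $k$. By (7), (8), and (9), the second derivative of $R$ in the direction $g$ is
$$\frac{|D_g|^2-\langle\xi,D_g\rangle^2}{R(w)}+\ell(g^2)\le\frac{|b|^2}{R(w)}+O(\varepsilon r^{1/2})\le\varepsilon r^{-1/2}\big(\tfrac12+O(r)\big).$$
The second derivative of $\varepsilon\|w\|^{3/2}$ in any unit direction is at least $\frac34\varepsilon r^{-1/2}$. As $w$ is an interior maximizer, we get $\frac34\le\frac12+O(r)$. This is false for small $\varepsilon$. □

## 4 ON THE APPROXIMATION ERROR AND THE NECESSARY MODEL SIZE

We first complete the proof of Theorem 1. Matching $p$ expectations generally takes a distribution on $p+1$ states, whereas degree $2p$ only guarantees that we can approximate distributions on $p$ states. The latter are enough to cover the boundary of $\mathcal C$, and a degree argument supplies the interior.

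*Proof of Theorem 1, Part 1.* Since $P_w$ has full support, $m(w)\in\mathcal C^\circ$. Conversely, take $b_0\in\mathcal C^\circ$, and let $\varepsilon>0$ be smaller than its distance to $\partial\mathcal C$.

Let $\sigma:\mathcal C\to\Delta$ and $\omega:\Delta\to\mathbb R^k$ be the continuous maps of Lemma 10 in Appendix B. For $b\in\partial\mathcal C$, the distribution $\sigma(b)$ is supported on at most $p\le k/2$ states, so it belongs to $\bar{\mathcal E}$. Hence the continuous map $m\circ\omega\circ\sigma:\mathcal C\to\mathbb R^p$ moves each boundary point by less than $\varepsilon$.

The straight-line homotopy from this map to the identity therefore avoids $b_0$ on $\partial\mathcal C$. So its Brouwer degree at $b_0$ is one, and $b_0$ is in the image of $m$. □

The next result shows that no smaller family works, and that the use of the value-aware loss is essential.

**Theorem 6.** *Let $k<N-1$.*

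*Part 1) Suppose that $k<2p$, and let $w\mapsto P_w$ be any $C^\infty$ map from a nonempty open subset of $\mathbb R^k$ to $\Delta^\circ$. There exist $\phi:\mathcal X\to\mathbb R^p$ and $P^*\in\Delta^\circ$ for which the loss (2) has a local minimizer with a positive value.*

*Part 2) Suppose that $k<2p$. For any exponential family with $k$ features, there exist $\phi:\mathcal X\to\mathbb R^p$ and $P^*\in\Delta^\circ$ for which $\inf_wL(w)>0$.*

*Part 3) For any exponential family with $k$ features and any $\varepsilon\in(0,1)$, there exist $V:\mathcal X\to[-1,1]$ and $P^*\in\Delta^\circ$ such that $P_{\mathrm{MLE}}=\operatorname{argmin}_{P\in\mathcal E}\mathsf{KL}(P^*\|P)$ satisfies $|P_{\mathrm{MLE}}V-P^*V|\ge1-\varepsilon$.*

A lookup table has none of these defects. So $\min\{2p,N-1\}$ is the exact threshold both for the approximation error and for local minima. For a single value function, VAML can make an exact prediction with two weights, while maximum likelihood with $N-2$ weights can miss by almost half of the range of $V$.

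*Proof.* *Part 1.* We restrict the map to a small open set on which its rank $d\le k$ is maximal. By the constant rank theorem, it is a submersion onto a $d$-dimensional submanifold, and local minimizers on this submanifold pull back to local minimizers. So we may assume that $w\in\mathbb R^d$ and that the map is an embedding.

The vectors $P_w,\partial_1P_w,\dots,\partial_dP_w$ are then linearly independent. Hence
$$\mathcal T=\{(w,V):\ V\in\mathbb R^{\mathcal X}\setminus\{0\},\ P_wV=0,\ \nabla_w(P_wV)=0\}$$
is a manifold of dimension $N-1$. It is nonempty because $d<N-1$. Writing $B=\nabla_w^2(P_wV)$, its tangent vectors $(\dot w,\dot V)$ are the solutions of
$$P_w\dot V=0,\qquad\nabla_w(P_w\dot V)+B\dot w=0. \tag{10}$$
So the differential of the projection $(w,V)\mapsto V$ has the kernel $\ker B\times\{0\}$.

Choose $(w_0,V_0)\in\mathcal T$ at which $q=\dim\ker B$ is minimal, and from now on let $B$ be the Hessian at this point. The projection has constant rank nearby. It thus maps a neighbourhood submersively onto a manifold $\mathcal D$ of dimension $N-1-q$. Its local fiber over $V_0$ is $K\times\{V_0\}$, where $K$ is a $q$-dimensional manifold tangent to $\ker B$ at $w_0$.

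By (10), every $P_w$ with $w\in K$ annihilates the tangent space of $\mathcal D$ at $V_0$. The annihilator has dimension $q+1$, so its elements of total mass one form an affine space of dimension $q$. The $q$-dimensional manifold $\{P_w:w\in K\}$ is an open subset of this affine space. In particular,
$$P_w-P_{w_0}\in DP_{w_0}(\ker B)\qquad(w\in K). \tag{11}$$

Replacing $V_0$ by $-V_0$ if necessary, we may assume that $B$ has $n\le\lfloor d/2\rfloor\le p-1$ negative eigenvalues. Set $\phi_1=V_0$. Choose $\phi_2,\dots,\phi_{n+1}$ such that $P_{w_0}\phi_i=0$ and the gradients of $P_w\phi_i$ at $w_0$ form an orthonormal basis of the negative eigenspace of $B$. This is possible by the linear independence noted above. Set the remaining features to zero. By (11), $P_w\phi=0$ on $K$.

Comparing values and gradients at $w_0$ shows that $\phi_1$ is not in the span of $1,\phi_2,\dots,\phi_p$. So for small $\varepsilon>0$, there is a $P^*\in\Delta^\circ$ with $P^*\phi=(-\varepsilon,0,\dots,0)$. Then
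$$L(w)=\varepsilon^2+2\varepsilon P_wV_0+\|P_w\phi\|_2^2.$$

On $K$, we have $L=\varepsilon^2$ and $\nabla L=0$. The Hessian of $L$ at $w_0$ is $2\varepsilon B+2\Pi_-$, where $\Pi_-$ is the projection onto the negative eigenspace of $B$. For small $\varepsilon$, this matrix is positive definite on $(\ker B)^\perp$, and the same holds for the Hessian at nearby points. Every point near $w_0$ is the sum of a nearby point of $K$ and a small vector in $(\ker B)^\perp$. Taylor's theorem now gives $L\ge\varepsilon^2=L(w_0)$ near $w_0$.

*Part 2.* Any $k+2$ of the points $\psi(x)$ are affinely dependent. So there is a nonzero $\alpha\in\mathbb R^{\mathcal X}$, supported on at most $k+2$ states, with $\sum_x\alpha_x=0$ and $\sum_x\alpha_x\psi(x)=0$. After a change of sign, the set $A=\{x:\alpha_x>0\}$ satisfies
$$|A|\le\lfloor k/2\rfloor+1. \tag{12}$$
The quantity $\sum_x\alpha_x\log P_w(x)$ does not depend on $w$. It would tend to $+\infty$ if $P_w$ approached a distribution with support exactly $A$. Therefore,
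$$\text{no distribution in }\bar{\mathcal E}\text{ has support exactly }A. \tag{13}$$

When $k<2p$, we have $|A|\le p$. Let the features be the indicators of the states in $A$, padded with zeros, and let $P^*$ be uniform on $A$. The only distribution with zero loss is $P^*$, so (13) and compactness give $\inf_wL(w)>0$. This remains true after a small perturbation of $P^*$ into $\Delta^\circ$.

*Part 3.* Take $\alpha$ and $A$ as above, scaled so that the positive and negative parts $\alpha^\pm$ are distributions. The distributions $P^\pm=(1-\varepsilon)\alpha^\pm+\varepsilon\lambda$ have the same expectation of $\psi$, and hence the same $P_{\mathrm{MLE}}$. For $V=2\,\mathbb I_A-1$, we have $P^+V-P^-V=2(1-\varepsilon)$. So one of the two can serve as $P^*$. □

## 5 SPURIOUS VALLEYS

The weight space is not compact. Even without bad local minima, a descent method might follow an unbounded valley in which the loss stays large. We call a connected component of a strict sublevel set a *spurious valley* if the infimum of the loss on it exceeds the minimum over all kernels. Two additional weights are enough to exclude such valleys, and both are needed.

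**Theorem 7.**

*Part 1) Consider the polynomial family with $k\ge2p+2$ and any $\phi:\mathcal X\to\mathbb R^p$. For every $w_0$, every $\varepsilon>0$, and every continuous path $b:[0,1]\to\mathcal C$ starting at $m(w_0)$, there is a continuous path $w(s)$ starting at $w_0$ such that*
$$\|m(w(s))-b(s)\|_2\le\varepsilon\qquad\text{for all }s\in[0,1].$$
*Consequently, none of the objectives in Corollary 2 has a spurious valley.*

*Part 2) For any exponential family with $k<\min\{2p+2,N-1\}$ features, there exist $\phi:\mathcal X\to\mathbb R^p$ and $P^*\in\Delta$ for which (2) has a spurious valley.*

*Proof.* *Part 1.* We first make the model sparse while keeping its predictions almost fixed. Let $\Omega$ be the path component of $P_{w_0}$ in
$$O=\{P\in\bar{\mathcal E}:\|P\phi-m(w_0)\|_2<\varepsilon/3\}.$$
By Lemma 9, $\bar{\mathcal E}$ is homeomorphic to a polytope. So $\Omega$ is both open and closed in $O$. We claim that $\Omega\not\subset\mathcal E$.

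Suppose otherwise. By Theorem 1 and Sard's theorem, $m$ attains a regular value $b'$ on $\Omega$. The set $\{P\in\Omega:P\phi=b'\}$ is compact, so $\sum_xP(x)^2$ attains its maximum there at some $P_w$. For a suitable Lagrange multiplier $\theta$, the function
$$\Phi(v)=\sum_xP_v(x)^2-\theta^\top m(v)$$
has zero gradient at $w$, and its Hessian there is negative semidefinite on $\ker Dm(w)$.

By counting dimensions, this kernel contains a nonzero polynomial $g$ with $\deg g\le p+1$ and $g(0)=0$. Let $\bar g=g-P_w[g(\tau)]$. The first two derivatives of $P_w$ in the direction $g$ are
$$\dot P=\bar g(\tau)P_w,\qquad\ddot P=\big(\bar g(\tau)^2-P_w[\bar g(\tau)^2]\big)P_w.$$
We have $\dot P\neq0$ because $\deg g<N$. Moreover, $\ddot P$ is the *first* derivative of $P_w$ in the direction $\bar g^2-\bar g(0)^2$, which has degree at most $k$. As $\nabla\Phi(w)=0$, the terms containing $\ddot P$ cancel, and the second derivative of $\Phi$ in the direction $g$ is $2\|\dot P\|_2^2>0$. This contradiction proves the claim.

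So $\Omega$ contains a point $P\in\bar{\mathcal E}\setminus\mathcal E$. By Lemma 9, $P\psi$ lies on a proper face of the convex hull of $\psi(\mathcal X)$. The labels of the states on this face are roots of a nonzero polynomial of degree at most $k$. There are thus at most $k$ such states, and their feature vectors are affinely independent by the Vandermonde determinant. Any distribution on these states is therefore the only distribution with its expectation of $\psi$. By Lemma 9, it belongs to $\bar{\mathcal E}$.

By Carathéodory's theorem, there is a distribution $P'$ on these states with $P'\phi=P\phi$ such that the vectors $\phi(x)$, $x\in\operatorname{supp}P'$, are affinely independent. The segment from $P$ to $P'$ lies in $O$. Let $\sigma$ be the map of Lemma 10 with $\sigma(P'\phi)=P'$. Its values are supported on at most $p+1\le k/2$ states, so they all lie in $\bar{\mathcal E}$.

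Choose $s_0\in(0,1)$ such that $\|b(s)-m(w_0)\|_2<\varepsilon/3$ on $[0,s_0]$. During this interval, move within $O$ from $P_{w_0}$ to $P'$, and then follow the image under $\sigma$ of the segment from $P'\phi$ to $b(s_0)$. For $s\ge s_0$, follow $\sigma(b(s))$. This is a path in $\bar{\mathcal E}$ whose expectation of $\phi$ stays within $2\varepsilon/3$ of $b(s)$. Composing it with the map $\omega$ of Lemma 10, taken with accuracy $\varepsilon/3$, gives the path $w(s)$.

For the last statement, start at any $W_0$ with $\mathcal L(\mathcal P_{W_0}\phi)<c$. By convexity, $\mathcal L<c$ on the segment from $\mathcal P_{W_0}\phi$ to a minimizer of $\mathcal L$. Lift this segment for each $z$. By uniform continuity, an accurate enough lift stays in the sublevel set and ends at a value arbitrarily close to $\mathcal L^*$.

*Part 2.* Suppose first that some distribution on at most $p$ states is not in $\bar{\mathcal E}$. Taking it as $P^*$ and using indicator features gives $\inf_wL(w)>0$, as in Theorem 6. Every component of a nonempty sublevel set is then spurious.

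Otherwise, the set $A$ in (12) and (13) has exactly $p+1$ states $x_1,\dots,x_{p+1}$. Let $P^*$ be uniform on $A\setminus\{x_{p+1}\}$, and let $P'$ be uniform on $A\setminus\{x_p\}$. For $s\ge0$, take the features
$$\phi_i=\mathbb I_{\{x_i\}}\quad(i<p),\qquad\phi_p=\mathbb I_{\mathcal X\setminus A}+s\,\mathbb I_{\{x_{p+1}\}},$$
and write $L_s(P)=\|P\phi-P^*\phi\|_2^2$. Then $L_s\ge L_0$ on $\Delta$.

The zeros of $L_0$ form the segment from $P^*$ to $P'$. By (13), this segment meets $\bar{\mathcal E}$ only at its endpoints. Hence there is a $c>0$ such that $L_0\ge c$ on the compact set $\{P\in\bar{\mathcal E}:P(x_{p+1})=1/(2p)\}$.

Choose $s>0$ with $L_s(P')=s^2/p^2<c$. As $P'\in\bar{\mathcal E}$, there is a $w$ with $L_s(P_w)<c$ and $P_w(x_{p+1})>1/(2p)$. All models in its component of the sublevel set belong to the compact set $\{P\in\bar{\mathcal E}:P(x_{p+1})\ge1/(2p)\}$. The only zero of $L_s$ is $P^*$, which is outside this set. So the component is a spurious valley. □

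## 6 DISCUSSION AND FUTURE WORK

Not knowing the task costs a factor of two in model size, provided that the model is fitted with the value-aware loss. At this size, the absence of spurious local minima requires no further weights.

Several works study the existence and the fitting of value-aware models. Grimm et al. [2020] bound the dimension of the set of models that are value equivalent to the environment. Voelcker et al. [2025] show that a deterministic model can match one continuous value function on a compact connected state space. Voelcker et al. [2022] encounter spurious minima when fitting next-state predictors, and avoid them by changing the loss. Here the loss of Farahmand et al. [2017] is unchanged, and the guarantee comes from the model class.

The link between openness and local minima is known. Levin et al. [2024] prove that a parameterization preserves local minima for all costs exactly when it is open. Their examples include the factorization of Burer and Monteiro [2005] and the Hadamard parameterization of the simplex [Li et al., 2021], which has $N-1$ degrees of freedom. Müller et al. [2019] characterize when maps closely related to $m$ are bijective, for a given pair of feature maps. We are not aware of an earlier openness or landscape result for a single family, of size independent of $N$, that holds for all choices of $p$ statistics. The notion of a spurious valley is adapted from Venturi et al. [2019].

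The approximation results are closer to existing ideas. That polynomial families approximate sparse distributions is the neighborliness of cyclic polytopes [Gale, 1963]. See Kahle [2010] for the connection to exponential families, and Zucchet et al. [2026] for a recent use of neighborliness in the study of language models. Our degree argument is in the spirit of work on sets with convex projections [Barov et al., 2002]. Rauh [2011] uses affine dependences, as in (13), to show that every exponential family that is not dense in $\Delta$ has a worst-case KL error of at least $\log2$. Part 3 of Theorem 6 is an elementary counterpart for the value-aware error.

Two other ingredients are borrowed. The use of $g^2$ to offset the second-order effect of a tilt by $g$ comes from stochastic localization [Eldan, 2013]. The flatness statement (11) is the linearity of generic contact loci in projective duality [Gelfand et al., 1994], which we reproved in the smooth setting.

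Our results describe the landscape, and they do not show that gradient descent converges. Saddle points can be flat to high order, and the weights in our constructions can be large. It would be useful to know how many additional weights make a local method converge in polynomial time. Another question is what the thresholds become when weights are shared among state-action pairs and the true kernel has matching structure.

## A THE CHOICE OF INNER PRODUCT

We use the notation of Proposition 5. The following lemma makes a vector supported on the large indices almost orthogonal to all combinations of its shifts.

**Lemma 8.** *For every $\delta\in(0,1)$, there exist a diagonal inner product on $\mathbb R^S$ and a constant $C_1\ge1$ with the following property. For every unit vector $\xi$ in a neighbourhood of*
$$\Xi=\{\xi:\ |\xi|=1,\ \xi_j=0\text{ for all }j\le k\},$$
*the vectors $T_e^*\xi$, $e\in E$, are linearly independent and (6) holds.*

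*Proof.* We may assume that $E\ne\emptyset$. Let $\Lambda=2p^2/\delta$ and $\mu_j=\Lambda^{j^2}$, and define
$$\langle y,y'\rangle=\sum_{j\in S}\mu_j^{-2}y_jy'_j.$$
To a vector $y$, associate the polynomial $\hat y(\zeta)=\sum_j\hat y_j\zeta^j$ with $\hat y_j=\mu_j^{-2}y_j$. Then $\langle y,y'\rangle=\sum_j\mu_j^2\hat y_j\hat y'_j$.

For $\xi\in\Xi$, the polynomial associated with $T_e^*\xi$ is $\zeta^{-e}\hat\xi(\zeta)$. So these vectors are linearly independent.

Call an index $n$ *heavy* for a unit vector $y$ if $\mu_n|\hat y_n|\ge\delta/(2p)$. In this case, on the complex circle $|\zeta|=\Lambda^{2n}$, every $j\ne n$ satisfies
$$\frac{|\hat y_j\zeta^j|}{|\hat y_n\zeta^n|}\le\frac{2p}{\delta}\Lambda^{-(j-n)^2}\le\frac1p.$$
There are at most $p-1$ such terms. By Rouché's theorem, $\hat y$ has exactly $n$ zeros inside this circle, counted with multiplicity.

Let $\xi\in\Xi$, let $b=\sum_{e\in E}\beta_eT_e^*\xi$ be a unit vector, and let $\bar e=\max E$. Then
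$$\zeta^{\bar e}\,\hat b(\zeta)=\Big(\sum_{e\in E}\beta_e\zeta^{\bar e-e}\Big)\hat\xi(\zeta).$$
The factor in parentheses is a nonzero polynomial of degree less than $\bar e$. So $\hat b$ has strictly fewer zeros than $\hat\xi$ in every disc centred at the origin, and no index is heavy for both vectors. Therefore,
$$|\langle\xi,b\rangle|\le\sum_{n\in S}\big(\mu_n|\hat\xi_n|\big)\big(\mu_n|\hat b_n|\big)\le\frac\delta2.$$

This shows that $|\Pi\xi|\le\delta/2$ on $\Xi$. Since $\Xi$ is compact, there is a neighbourhood of it on which $|\Pi\xi|\le\delta$ and the Gram matrix of the vectors $T_e^*\xi$ has a uniformly bounded inverse. The latter bound gives $C_1$. □

## B AUXILIARY RESULTS

We quote the standard mean-value parameterization of a finite exponential family and its closure [Barndorff-Nielsen, 1978, Chapter 9].

**Lemma 9.** *Suppose that the convex hull $\mathcal K$ of $\psi(\mathcal X)\subset\mathbb R^k$ has dimension $k$. Then $P\mapsto P\psi$ is a homeomorphism from $\bar{\mathcal E}$ onto $\mathcal K$, and $w\mapsto P_w\psi$ is a homeomorphism from $\mathbb R^k$ onto the interior of $\mathcal K$.*

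The polynomial family with $k<N$ satisfies the hypothesis, by the Vandermonde determinant. We also use three elementary facts, the last of which is the usual construction of a regular triangulation.

**Lemma 10.** *Consider the polynomial family with $k<N$, and suppose that $\dim\mathcal C=p$.*

*Part 1) Every distribution supported on at most $k/2$ states belongs to $\bar{\mathcal E}$.*

*Part 2) For every $w_0$ and $\varepsilon>0$, there is a continuous map $\omega:\Delta\to\mathbb R^k$ such that $\omega(P_{w_0})=w_0$ and $\|m(\omega(P))-P\phi\|_2<\varepsilon$ for all $P\in\bar{\mathcal E}$.*

*Part 3) Let $P'\in\Delta$ be such that the vectors $\phi(x)$, $x\in\operatorname{supp}P'$, are affinely independent. There is a continuous map $\sigma:\mathcal C\to\Delta$ with $\sigma(b)\phi=b$ for all $b$ and $\sigma(P'\phi)=P'$. The support of $\sigma(b)$ has at most $p+1$ states, and at most $p$ states if $b\in\partial\mathcal C$.*

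*Proof.* For Part 1, let $A$ be the support of $P$, and let the polynomial $q$ of degree less than $|A|$ interpolate $\log(P/\lambda)$ on $\tau(A)$. Up to an irrelevant constant, the exponent
$$q(t)-\beta\prod_{x\in A}(t-\tau(x))^2$$
defines a member of $\mathcal E$, which tends to $P$ as $\beta\to\infty$.

For Part 2, define $\omega(P)$ by $P_{\omega(P)}\psi=(1-s)P\psi+sP_{w_0}\psi$ for some $s\in(0,1)$. By Lemma 9, this map is well-defined and continuous, and $\omega(P_{w_0})=w_0$. The homeomorphism $\mathcal K\to\bar{\mathcal E}$ is uniformly continuous. So $P_{\omega(P)}\to P$ uniformly on $\bar{\mathcal E}$ as $s\to0$, and a small $s$ suffices.

For Part 3, choose a cost $c:\mathcal X\to[0,\infty)$ that vanishes exactly on $\operatorname{supp}P'$. We also require that $\sum_x\alpha_xc(x)\ne0$ for every affine dependence $\alpha$ of minimal support among the vectors $\phi(x)$. This is possible because there are finitely many such dependences up to scale, and none is supported within $\operatorname{supp}P'$. As a result, on any set of states where $c$ agrees with an affine function of $\phi$, the vectors $\phi(x)$ are affinely independent.

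Let $\sigma(b)$ minimize $Pc$ over $P\in\Delta$ with $P\phi=b$. By linear programming duality, all minimizers are supported on the contact set of one affine minorant of $c$. So the minimizer is unique, and its support has at most $p+1$ states. For $b\in\partial\mathcal C$, their feature vectors lie in a proper face, so there are at most $p$ of them.

The convex hulls of the finitely many contact sets are closed simplices that cover $\mathcal C$. On each of them, $\sigma$ is given by barycentric coordinates, so $\sigma$ is continuous. Finally, $P'$ has zero cost, so $\sigma(P'\phi)=P'$. □
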